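\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}

\title{Optimal rates in the nonparametric survival analysis of epidemic data when who-infects-whom is not observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the cumulative hazard of the contact interval distribution can be estimated when who-infects-whom is not observed. The data are $K$ independent SEIR outbreaks in homogeneously mixing groups of size $n$, and the hazard has H\"older smoothness $\beta\ge1$. We show that the minimax rate at each interior point is
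\[
1\big/\big(\ln n\,\max\{\sqrt K,(\ln n)^\beta\}\big).
\]
The bounds match up to constants for all $K\ge1$ and $n\ge3$, so they cover household studies, a single mass-action epidemic, and the designs in between. With a constrained smoothing step, the EM algorithm for Kenah's marginal Nelson--Aalen estimator converges on every contact network, and the estimator attains the optimal rate when $K\le(\ln n)^{2\beta}$. A one-step estimator attains it for larger $K$. As $n$ grows, the usual marginal Nelson--Aalen confidence intervals have worst-case coverage tending to zero.
\end{abstract}

\section{Introduction}

The timing of isolation, contact tracing and treatment depends on how infectiousness changes over the course of an infection. Surveillance data record when people are infected far more often than they record who infected them. A common response is to average over the possible infectors of each case (Wallinga and Teunis, 2004), but it is not obvious how much of the missing information this recovers.

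Kenah (2011a) formulated the problem in terms of \emph{contact intervals}, which run from the onset of infectiousness in one person to that person's first contact with another that is capable of transmitting infection. Kenah (2011b) proposed to estimate their cumulative hazard nonparametrically by alternating between weighting the possible infectors and smoothing the weighted Nelson--Aalen estimate. His main claims are that this EM algorithm converges to a maximum likelihood estimate, called the \emph{marginal Nelson--Aalen estimate}, and that it yields confidence intervals whose width is of order one over the square root of the number of cases. He described the convergence arguments as largely heuristic and left open the conditions under which the method works. It performed well in simulations on sparse networks. It failed in mass-action simulations, which he attributed tentatively to an asymptotic approximation and to numerical precision.

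Later work has added covariates through relative-risk regression (Kenah, 2015) and penalized parametric models (Lee et al., 2026). For stationary Hawkes processes, whose intensities have a similar form, Duverger and Rousseau (2026) developed efficient estimation of smooth functionals of the kernel. Their theory rests on the equivalence of the information norm and the $L^2$ norm, which we show does not hold uniformly in the size of an epidemic. Demongeot et al.\ (2023) recovered the infectivity profile in a deterministic model started from cohorts of known infection age. Logarithmic rates are familiar in deconvolution (Fan, 1991) and occur for interacting diffusions (Belomestny et al., 2024). We know of no earlier minimax rate, or proof of consistency, for the contact interval distribution in a mass-action epidemic started by one case with unobserved infectors.

We show that the optimal rate for $K$ outbreaks in groups of size $n$ is
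\begin{equation}\label{eq:rate}
r_{n,K}=\frac{1}{\ln n\,\max\{\sqrt K,(\ln n)^\beta\}} .
\end{equation}
The data contain two kinds of information. The epidemic curve is measured very precisely, but it is nearly analytic and determines only about $\ln n$ coefficients of the hazard. Finer features must be learned from fluctuations around the curve. The information in these grows with the duration of the outbreak, which is of order $\ln n$, and not with its size. When $K$ is large, an outbreak with order $n$ cases is therefore worth only about $(\ln n)^2$ directly observed contact intervals.

The rest of this section gives the model and reviews the marginal Nelson--Aalen estimator. Section~\ref{sec:methods} proves that its EM algorithm converges, constructs estimators with rate $r_{n,K}$, and states the matching lower bound. Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:course} describes the course of one outbreak, Appendices~\ref{app:curve} and~\ref{app:fluct} prove the upper bounds, and Appendix~\ref{app:lower} proves the lower bound.

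\subsection{Epidemic model and observed data}

There are $K$ independent groups of size $n\ge3$, each with one imported infection at time $0$. Within a group, number the cases in order of infection. Case $i$ has infection time $t_i$, latent period $\varepsilon_i$ and infectious period $\iota_i$, and the pairs $(\varepsilon_i,\iota_i)$ are independent copies of $(\varepsilon,\iota)$. At time $t_i+\varepsilon_i+\tau$, for \emph{infectiousness age} $\tau\in(0,\iota_i]$, case $i$ makes infectious contact with each other group member with hazard $\lambda(\tau)/(n-1)$. We observe every $(t_i,\varepsilon_i,\iota_i)$ but no infectors. The target is the normalized cumulative hazard $\Lambda(\tau)=\int_0^\tau\lambda$. We make two assumptions.

\begin{enumerate}
\item[(i)] The periods $\varepsilon$ and $\iota$ are independent and bounded, with $0<\iota\le A$ and $\Pr(\iota=A)>0$. The time unit is chosen so that $\varepsilon+A\le1$. For some $c>0$ and $\nu\ge0$, $\Pr(\varepsilon\le x)\ge cx^\nu$ on $(0,1]$. We write $G(a)=\Pr(\iota\ge a)$.
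\item[(ii)] For fixed $\beta\ge1$, $l>0$, $L<\infty$ and $R>1$, the hazard belongs to
\[
\cL=\Big\{\lambda:[0,A]\to[l,L]\ :\ \|\lambda\|_{C^\beta}\le L,\quad R_0:=\int_0^A\lambda G\ge R\Big\},
\]
and some $\lambda_0\in\cL$ satisfies all of these constraints strictly. Here $C^\beta$ is the H\"older space, with $C^1$ meaning Lipschitz.
\end{enumerate}
Assumption (i) allows a zero latent period, a constant infectious period, and any infectious period truncated at a point that it reaches with positive probability. The law of $(\varepsilon,\iota)$ need not be known.

Let $N(t)$ count the infections in a group up to time $t$. Put $s(t)=\{n-N(t-)\}/(n-1)$ for $t>0$, and $s(t)=1$ for $t\le0$. For a bounded function $h$ on $[0,A]$, define
\[
H(\tau)=\int_0^\tau h,\qquad X_h(t)=\sum_i h(t-t_i-\varepsilon_i)\one_{0<t-t_i-\varepsilon_i\le\iota_i},\qquad \rho_h=sX_h .
\]
Then $I=X_1$ is the number of infectious people, and $\rho=\rho_\lambda$ is the intensity of $N$ on $(0,\infty)$.

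Call an outbreak \emph{major} if it has at least $\sqrt n$ cases, and let $\cA$ be the event that at least one of the $K$ outbreaks is major. Our statements are conditional on $\cA$, whose probability is bounded below (Lemma~\ref{lem:growth}). We write $W=O_P(w)$ if for each $\gamma>0$ there is a $C_\gamma$ such that
\[
\Pr\nolimits_\lambda(|W|>C_\gamma w\mid\cA)\le\gamma\qquad\text{for all $n$, $K$ and $\lambda\in\cL$.}
\]
Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $\cL$ and the law of $(\varepsilon,\iota)$. We put $d=\ln n$, and we truncate estimates of $\Lambda$ to $[0,L]$.

\subsection{The marginal Nelson--Aalen estimator}

Suppose there are $m$ non-imported cases in total. For each such case $j$, let $\mathcal V_j$ be the set of possible infectors and let $a_{ij}=t_j-t_i-\varepsilon_i$. Let
\[
Y(a)=\sum_i\one_{a\le\iota_i}\,s(t_i+\varepsilon_i+a),
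\]
summed over the cases in all groups. This nonincreasing function is the number of pairs at risk at age $a$, divided by $n-1$. Up to a constant, the log likelihood of a hazard $\mu$ is
\begin{equation}\label{eq:lik}
\ell(\mu)=\sum_j\ln\mu_{\cdot j}-\int_0^A\mu Y,\qquad \mu_{\cdot j}=\sum_{i\in\mathcal V_j}\mu(a_{ij}).
\end{equation}
Under $\mu$, the probability that $i$ infected $j$ is $p_{ij}(\mu)=\mu(a_{ij})/\mu_{\cdot j}$. The marginal Nelson--Aalen estimate given $\mu$ is
\[
\widetilde\Lambda(\tau|\mu)=\int_0^\tau\frac{\mathrm d\widetilde N(a|\mu)}{Y(a)},\qquad
\widetilde N(\tau|\mu)=\sum_j\sum_{i\in\mathcal V_j}p_{ij}(\mu)\one_{a_{ij}\le\tau}.
\]
The same formulas hold on an arbitrary contact network with pairwise hazard $\mu$, when $Y$ is the number of pairs at risk. Kenah's algorithm obtains $\lambda^{(k+1)}$ by smoothing $\widetilde\Lambda(\cdot|\lambda^{(k)})$.

\section{Methods}\label{sec:methods}

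\subsection{Convergence of the EM algorithm}\label{sec:EM}

We smooth by constrained maximum likelihood. Starting from any $\lambda^{(0)}\in\cL$, let
\begin{equation}\label{eq:Mstep}
\lambda^{(k+1)}\in\arg\max_{\mu\in\cL}\Big\{\int_0^A\ln\mu(a)\dif\widetilde N(a|\lambda^{(k)})-\int_0^A\mu Y\Big\}.
\end{equation}
This maximizes a continuous concave function over a compact convex set. It is therefore open to the argument that Csisz\'ar and Tusn\'ady (1984) introduced for alternating minimization, which we give for completeness.

\begin{theorem}\label{thm:EM}
On any contact network and for any data, $\max_\cL\ell-\ell(\lambda^{(k)})\le2m\ln(L/l)/k$. The estimates $\widetilde\Lambda(\cdot|\lambda^{(k)})$ converge uniformly to $\widetilde\Lambda(\cdot|\hat\lambda)$, where $\hat\lambda$ maximizes $\ell$ over $\cL$.
\end{theorem}

\begin{proof}
Fix $\mu\in\cL$. Write $p=p(\mu)$, $p^k=p(\lambda^{(k)})$ and $\mathcal D_k=\sum_{ij}p_{ij}\ln(p_{ij}/p^k_{ij})$, so $0\le\mathcal D_k\le2m\ln(L/l)$. The first-order condition in \eqref{eq:Mstep} is $\sum_j(u_j-1)\le\int(\mu-\lambda^{(k+1)})Y$, where
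\[
u_j=\sum_ip^k_{ij}\frac{\mu(a_{ij})}{\lambda^{(k+1)}(a_{ij})}=\frac{\mu_{\cdot j}}{\lambda^{(k+1)}_{\cdot j}}\sum_ip_{ij}\frac{p^k_{ij}}{p^{k+1}_{ij}} .
\]
By $\ln u_j\le u_j-1$ and Jensen's inequality,
\[
\ell(\mu)-\ell(\lambda^{(k+1)})\le-\sum_j\ln\sum_ip_{ij}\frac{p^k_{ij}}{p^{k+1}_{ij}}\le\mathcal D_k-\mathcal D_{k+1}.
\]
Taking $\mu=\lambda^{(k)}$ shows that the likelihood never decreases, and summing over $k$ then gives the first claim. Any limit point $\hat\lambda$ of the iterates thus maximizes $\ell$. For $\mu=\hat\lambda$, the sequence $\mathcal D_k$ is nonincreasing and has a subsequence tending to zero. Hence $p^k\to p(\hat\lambda)$.
\end{proof}

\subsection{Estimation from a few large outbreaks}

Despite its behavior in simulations, the marginal Nelson--Aalen estimator with this smoothing step is consistent in a single mass-action epidemic.

\begin{theorem}\label{thm:mna}
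For any $k\ge n^{1/3}$, and for the limit of the algorithm,
\[
\sup_{0\le\tau\le A}\big|\widetilde\Lambda(\tau|\lambda^{(k)})-\Lambda(\tau)\big|=O_P\big((\ln n)^{-\beta-1}\big).
\]
\end{theorem}

This is the rate $r_{n,K}$ when $K\le(\ln n)^{2\beta}$. The proof is in Appendix~\ref{app:curve}.

\subsection{Estimation from many outbreaks}\label{sec:onestep}

When $K>(\ln n)^{2\beta}$, we use a one-step estimator in the manner of Le Cam. The first $\lceil K/2\rceil$ groups give a pilot estimate. The other groups correct it through the autocorrelation of the pilot's residuals early in each outbreak. The use of second-order statistics to identify a kernel is known for Hawkes processes (Bacry and Muzy, 2016). The construction involves sufficiently small constants $\eta$, $\kappa_1$ and $\kappa_2$, which are fixed in the appendices.

Let $\sigma$ be the first time at which $N\ge\eta n$ in a group. For $1\le t\le2$, define
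\begin{equation}\label{eq:Delta}
\Delta_h(t)=\frac1{Kn}\sum\int_{\sigma+1}^{\sigma+t}\one_{s\ge1/2}\,X_h\dif u,\qquad
\widehat\Delta(t)=\frac1{Kn}\sum\int_{\sigma+1}^{\sigma+t}\frac{\one_{s\ge1/2}}{s}\dif N,
\end{equation}
where the sums are over groups with $\sigma<\infty$. The estimate at age $\tau$ is computed as follows.

\begin{enumerate}
\item In each group of the first half, record the infectiousness age of the imported case at the first secondary infection, censored at removal. This age has hazard $\lambda$. Let $\widehat\Lambda_1$ be the ordinary Nelson--Aalen estimate from these data. Computing \eqref{eq:Delta} from the first half only, let $\check\lambda$ minimize
\[
\sup_{a\le A}\Big|\int_0^a\mu-\widehat\Lambda_1(a)\Big|+\sqrt n\,\|\Delta_\mu-\widehat\Delta\|_\infty\qquad\text{over }\mu\in\cL .
\]
\item Let $\widehat G$ be the empirical version of $G$ from all cases in the first half. Let $p$ be the Jackson polynomial of degree at most $\lceil\kappa_1d\rceil$ for $\one_{[0,\tau]}/\widehat G$, defined in Appendix~\ref{app:curve}. Put $g=\one_{[0,\tau]}/\widehat G-p$ on $(0,A]$ and $g=0$ elsewhere. Let $g^\circ(x)$ be the average of $g(x-\varepsilon_i)$ over the same cases.
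\item Put $T=\kappa_2d$. In each group of the second half, compute
\[
\check Z(t)=\sum_{i\ge2:\,t_i\le T}\frac{g(t-t_i-\varepsilon_i)}{i-1}-\int_0^Tg^\circ(t-u)\frac{\rho_{\check\lambda}(u)}{N(u)}\dif u,
\]
\[
U=\int_0^\infty\check Z(t)\{\mathrm dN(t)-\rho_{\check\lambda}(t)\dif t\},\qquad V=\sum_{i\ge2:\,t_i\le T}\frac1{i-1}.
\]
\item Return $\widehat\Lambda(\tau)=\int_0^\tau\check\lambda+\sum U/\sum V$, with sums over the second half. Omit the correction if $\widehat G(A)=0$ or $\sum V=0$.
\end{enumerate}

\begin{theorem}\label{thm:onestep}
For $K>(\ln n)^{2\beta}$ and each $\tau\in[0,A]$,
$\widehat\Lambda(\tau)-\Lambda(\tau)=O_P\big(1/(\sqrt K\ln n)\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:fluct}.

\subsection{Lower bound and confidence intervals}

Neither rate can be improved, even if the law of $(\varepsilon,\iota)$ is known.

\begin{theorem}\label{thm:lower}
For each $\tau\in(0,A)$ and $\gamma>0$, there is a $c_\gamma>0$ such that, for all $n\ge3$, all $K\ge1$ and every estimator $\Lambda^\dagger$,
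\[
\inf_{\lambda\in\cL}\Pr\nolimits_\lambda\big(|\Lambda^\dagger-\Lambda(\tau)|\le c_\gamma r_{n,K}\bigm|\cA\big)\le\gamma .
\]
Together with Theorems~\ref{thm:mna} and~\ref{thm:onestep}, this shows that $r_{n,K}$ is the minimax rate for $\Lambda(\tau)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $(Kn)^{-1/2}/r_{n,K}\le d^{\beta+1}/\sqrt n$, applying the theorem to the midpoint of an interval gives the following.

\begin{corollary}\label{cor:CI}
Let $n\to\infty$, with $K$ depending arbitrarily on $n$, and let $0<\tau<A$. For any confidence interval for $\Lambda(\tau)$ of length $O_P((Kn)^{-1/2})$, the infimum over $\cL$ of the coverage probability given $\cA$ tends to zero.
\end{corollary}

The variance estimate of Kenah (2011b) is at most $2\int Y^{-2}\dif\widetilde N\le2Kn/Y(A)^2$. By \eqref{eq:many} below, this is of order $1/(Kn)$ for large $n$. The corollary therefore applies to his intervals around the estimator of Theorem~\ref{thm:mna}. No improvement in numerical precision can make intervals of this width valid over $\cL$.

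\section{Discussion}\label{sec:discussion}

These results have several limitations.
\begin{enumerate}
\item Theorem~\ref{thm:EM} holds on any contact network, but the rates are for disjoint, homogeneously mixing groups of equal size.
\item The periods are bounded, the latent period can be arbitrarily short, and the hazard is Lipschitz and bounded away from zero. The simulation models of Kenah (2011b) do not satisfy all of these conditions. Corollary~\ref{cor:CI} exhibits the kind of failure seen there, but it is not a statement about those particular models.
\item We obtain rates but no limiting distributions. The tuning constants are not explicit, and the estimators do not adapt to $\beta$. We do not know whether the marginal Nelson--Aalen estimator itself is optimal for large $K$.
\item Infection times are assumed to be observed. The lower bound remains true for any coarsening of the data, including observation of the first $m$ infections only.
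\end{enumerate}
For study design, equation~\eqref{eq:rate} gives a clear message. Without information on infectors, a fixed number of subjects reveals much more about the timing of transmission when it is spread over many small groups than when it forms one large population.

\appendix

\section{The course of one outbreak}\label{app:course}

We use the filtration $\cF_t$ in which $(\varepsilon_i,\iota_i)$ is revealed at time $t_i$. Let $\E_0$ average over an independent pair $(\varepsilon,\iota)$. For bounded predictable $W$, the compensated sum
\[
M(W)=\sum_{i\ge2}W(t_i,\varepsilon_i,\iota_i)-\int\E_0W(u,\varepsilon,\iota)\rho(u)\dif u
\]
is the terminal value of a martingale, and $\E[M(W)M(W')]=\E\int\E_0(WW')\rho$ (Andersen et al., 1993).

Functions on $(0,A]$ are extended by zero, and $\TV$ denotes total variation on $\mathbb R$. Integration by parts gives $|\int fh|\le\TV(f)\|H\|_\infty$. Define
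\[
\bar h(x)=\E_0(hG)(x-\varepsilon),\qquad \xi_h=X_h-\bar h*\rho .
\]
Then $\xi_h(t)$ is the contribution of the imported case to $X_h(t)$ plus a compensated sum over infections in $[t-1,t)$. The function $\bar h$ is supported in $[0,1]$, and its primitive $\bar H$ satisfies $\|\bar H\|_\infty\le\|H\|_\infty$. The kernel $\bar\lambda$ has integral $R_0$, is at most $L$, and has $\TV(\bar\lambda)\le C$. It is at least $c$ on $[A/2,A]$, so for some fixed $j_0$ and $b_0\ge1$,
\begin{equation}\label{eq:minor}
\bar\lambda^{*j_0}\ge c\quad\text{on }[b_0,b_0+2].
\end{equation}

Let $F=N/n$, $J(t)=N(t)-N(t-1)$, $D(t)=N(\infty)-N(t)$ and $\delta=\sqrt{d/n}$. Note that $\rho\le Ln$ and $\int\rho\le Ln$, and that successive infections are at most one time unit apart. Comparison with a Yule process of rate $L$ gives, for $t\ge0$, $x>0$ and $p\ge1$,
\begin{equation}\label{eq:yule}
\E[N(t+x)^p\mid\cF_t]\le C_pe^{pLx}N(t)^p,\qquad \E[\rho(t+x)\mid\cF_t]\le Le^{Lx}J(t).
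\end{equation}

\begin{lemma}\label{lem:good}
There is an event $\cG$ of probability at least $1-n^{-3}$ on which, for all real $u<t$,
\begin{align}
\Big|N(t)-N(u)-\int_u^t\rho\Big|&\le C\Big(d\int_u^t\rho\Big)^{1/2}+Cd,\label{G1}\\
|\xi_\lambda(t)|&\le C\{d\,(\bar\lambda*\rho)(t)\}^{1/2}+Cd,\label{G2}\\
|1-F(t)-\exp\{-(\bar\lambda*F)(t)\}|&\le C\delta,\label{G3}
\end{align}
and the sums of $\Lambda(\iota_i)-R_0$ and of $\one_{\iota_i=A}-G(A)$ over any $j$ consecutive cases are at most $C\sqrt{dj}$ in absolute value.
\end{lemma}

\begin{proof}
A martingale with jumps bounded by $C$ satisfies Bernstein's inequality
\[
\Pr(|M|\ge x,\ \langle M\rangle\le v)\le2\exp\{-x^2/(2v+2Cx)\}
\]
(van de Geer, 1995). Suppose $\langle M\rangle\le Cn$. A union bound over dyadic $v$ gives $|M|\le C(\sqrt{d\langle M\rangle}+d)$ outside an event whose probability is below any prescribed power of $1/n$.

This proves \eqref{G1} and \eqref{G2} on a grid of mesh $n^{-2}$ in $[0,n+1]$, since the predictable variation for $\xi_\lambda(t)$ is at most $L(\bar\lambda*\rho)(t)$. It also shows that every grid cell contains $O(d)$ infections, onsets and removals. As $\lambda$ is Lipschitz and $\bar\lambda*\rho$ is $Cn$-Lipschitz, both bounds extend to all times.

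The process $s(t+)\exp\{(n-1)^{-1}\int_0^tX_\lambda\}$ is a martingale that starts at one, with jumps and predictable variation $O(1/n)$. Also, $\int_0^tX_\lambda-n(\bar\lambda*F)(t)$ is a sum of at most $n$ bounded martingale differences, one for each case. The same argument gives \eqref{G3}. The last claim follows from Hoeffding's inequality.
\end{proof}

Let $z\in(0,1)$ solve $1-z=e^{-R_0z}$, so that $R_0(1-z)<1$. Fix $\eta_0>0$ such that $(1-\eta_0)R>1$, $2\eta_0<z$ and $R_0(1-z+2\eta_0)\le1-c$ for all $R_0\in[R,L]$.

\begin{lemma}\label{lem:shape}
Let $y=\rho+d$. For $n$ large, the following hold on $\cG$.
\begin{enumerate}
\item[(a)] $s\ge c$, and $y(t)\asymp I(t)+d\asymp(\bar\lambda*y)(t)\asymp J(t')+d$ whenever $|t-t'|\le1$. Consequently $y(t+x)\le Ce^{C|x|}y(t)$ for all $x$, and $N(t+x)+d\le Ce^{Cx}\{N(t)+d\}$ for $x\ge0$.
\item[(b)] $\min\{N(t),D(t)\}\le C\{J(t)+d\}$ for all $t$.
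\item[(c)] The last infection occurs before time $Cd$. A major outbreak has more than $\eta_0n$ cases.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{G3}, $s\ge c$. Then \eqref{G2} gives $y\asymp I+d\asymp\bar\lambda*y$, and \eqref{G1} gives $\int_{t-1}^ty\asymp J(t)+d$. In particular, $y(t)\le C\{J(t)+d\}$.

For $x\le1/(4L)$, we have $\int_t^{t+x}\rho\le\{J(t)+N(t+x)-N(t)\}/4$, so \eqref{G1} gives $N(t+x)-N(t)\le J(t)+Cd$. Iterating, $J(t+x)+d\le Ce^{Cx}\{J(t)+d\}$ for $x\ge0$. By this and \eqref{eq:minor},
\[
y(t)\ge c(\bar\lambda^{*j_0}*y)(t)\ge c\{J(t-b_0)+d\}\ge c\{J(t')+d\}\qquad(|t-t'|\le1).
\]
Exchanging $t$ and $t'$ gives $J(t')+d\ge cy(t')\ge c\{J(t)+d\}\ge cy(t)$.

(b) If $F(t)\le\eta_0$, then $\int_0^t\rho\ge(1-\eta_0)\sum_{i\le N(t-1)}\Lambda(\iota_i)$. By Lemma~\ref{lem:good}, $N(t)\ge(1+c)N(t-1)-Cd$, so $N(t)\le C\{J(t)+d\}$.

If $F(t)\ge z-\eta_0$, then $\int_t^\infty\rho\le(1-z+2\eta_0)\sum_{N(t-1)<i\le N(\infty)}\Lambda(\iota_i)$. Thus $D(t)\le(1-c)D(t-1)+Cd$, so $D(t)\le C\{J(t)+d\}$.

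Otherwise $1-e^{-R_0F(t)}\ge F(t)+c$, by strict concavity. But \eqref{G3} gives $F(t)\ge1-e^{-R_0F(t-1)}-C\delta$, so $J(t)\ge cn$.

(c) At an integer time $t$ with $\min\{N(t),D(t)\}\ge2Cd$, part (b) shows that $N$ has grown or $D$ has fallen by a fixed factor since $t-1$. This happens $O(d)$ times. Only $O(d)$ other integer times precede the last infection, because each unit interval before it contains an infection. Finally, if $N(\infty)\le\eta_0n$, letting $t\to\infty$ in the first case of (b) gives $N(\infty)\le Cd<\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:growth}
For every integer $j\ge1$, $\Pr\{N(j)\ge\min(\eta_0n,e^{cj}/2)\}\ge c$. Each outbreak is major with probability at least $c$.
\end{lemma}

\begin{proof}
Until $N$ exceeds $\eta_0n$, thinning shows that the epidemic contains a branching process with birth rate $(1-\eta_0)\lambda$ during the infectious period. Its offspring distribution has mean at least $1+c$ and bounded variance, and generation $j$ is born by time $j$. The Paley--Zygmund inequality gives the first claim, and hence the second for large $n$. For bounded $n$, the imported case infects the whole group with probability at least $c$.
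\end{proof}

Call a group \emph{good} if $\cG$ holds in it. The number of major outbreaks is binomial, and the expected fraction of groups that are not good is at most $n^{-3}$. Hence, for each $\gamma$ and all $n\ge n_0(\gamma)$, with probability at least $1-\gamma$ given $\cA$,
\begin{equation}\label{eq:many}
\text{at least $c_\gamma K$ groups are good and major,}\qquad Y(A)\ge c_\gamma Kn .
\end{equation}
The second statement holds because a good major outbreak has $s\ge c$ and at least $cn$ cases with $\iota_i=A$.

We will twice use the splitting
\begin{equation}\label{eq:split}
\bar\lambda=\bar\lambda_1+\bar\lambda_2,\qquad\bar\lambda_1=\bar\lambda*\varphi,
\end{equation}
where $\varphi$ is the normal density with mean zero and small standard deviation $\omega$. Since $\TV(\bar\lambda)\le C$, for each fixed $C'$ the integral $\int|\bar\lambda_2(x)|e^{C'|x|}\dif x$ tends to zero with $\omega$, uniformly over $\cL$. For bounded $f$, the function $\bar\lambda_1*f$ is holomorphic and bounded by $2L\|f\|_\infty$ in the strip $|\mathrm{Im}\,t|<\omega$.

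\section{Information in the epidemic curve}\label{app:curve}

The limiting epidemic curve was studied by Diekmann (1977) and Barbour and Reinert (2013). We need a lower bound on its expansion coefficients and a polynomial rate of approximation, both uniform over $\cL$.

Let $\alpha\in[\ln R,L]$ solve $\int e^{-\alpha x}\bar\lambda(x)\dif x=1$, and put $\zeta_j=\int e^{-j\alpha x}\bar\lambda(x)\dif x$. By assumption (i) and $\bar\lambda\le L$, we have $cj^{-\nu-1}\le\zeta_j\le1-c$ for $j\ge2$.

\begin{lemma}\label{lem:series}
There is a series $\Phi(x)=-\sum_{j\ge1}a_j(-x)^j$, with $a_1=1$ and $c^j\le a_j\le C^j$, such that $F_*(t)=\Phi(e^{\alpha t})$ satisfies $1-F_*=\exp(-\bar\lambda*F_*)$ for all sufficiently negative $t$.
\end{lemma}

\begin{proof}
Define $v(x)=\sum_{j\ge1}v_jx^j$ recursively by $v_1=1$ and
\[
v_j=\frac{\zeta_j}{1-\zeta_j}\,[x^j](e^v-1-v),\qquad j\ge2,
\]
where $[x^j]$ extracts a coefficient. Let $a_j=[x^j]e^v$. Then $v_j=\zeta_ja_j$, so $\Phi(x)=1-e^{v(-x)}$ solves the equation term by term. The series $v$ is majorized by the solution of $w=x+C(e^w-1-w)$, which is analytic near zero. Hence $a_j\le C^j$.

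For the lower bound, $v_j\ge\frac12\zeta_jv_{\lfloor j/2\rfloor}v_{\lceil j/2\rceil}$ and $\lfloor j/2\rfloor\lceil j/2\rceil\ge j^2/6$. If $C'$ is large, the numbers $u_j=v_j/(C'j^{\nu+1})$ therefore satisfy $u_j\ge u_{\lfloor j/2\rfloor}u_{\lceil j/2\rceil}$. Thus $a_j\ge v_j\ge u_j\ge u_1^j$, taking $C'\ge1$.
\end{proof}

Fix $x_*\le1/2$ such that, for all $\lambda\in\cL$, $\sum a_j(2x_*)^j\le1$ and $1/2\le\Phi'\le2$ on $[0,x_*]$. Then $F_*'\asymp F_*\asymp e^{\alpha t}$ when $e^{\alpha t}\le x_*$. By Lemma~\ref{lem:shape}(a), $F(\sigma+2)\le C\eta$ on $\cG\cap\{\sigma<\infty\}$ for large $n$. We fix $\eta\le\eta_0$ so that $C\eta\le x_*/2$ and $2\eta e^{2L}\le x_*$. Define $t_0$ by $F_*(t_0)=\eta$.

\begin{lemma}\label{lem:curve}
For $n$ large, on $\cG\cap\{\sigma<\infty\}$ we have $|\rho(\sigma+t)/n-F_*'(t_0+t)|\le Cn^{-c}$ for $0\le t\le2$.
\end{lemma}

\begin{proof}
Define a time shift $\theta$ by $F(t)=F_*(t+\theta(t))$ for $0\le t\le\sigma+2$. By Lemma~\ref{lem:shape}(a), there is a $c_1$ such that $F(t-1)\ge n^{-1/4}$ and $F(t-1)\ge cF(t)$ for $t\in[\sigma-c_1d,\sigma+2]$. We work in this range. The oscillation $o(t)$ of $\theta$ on $[t-1,t]$ is then bounded.

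Compute $-\ln\{1-F(t)\}$ once by Lemma~\ref{lem:series} and once by \eqref{G3}. Subtracting,
\[
\int\bar\lambda(x)\{F_*(t-x+\theta(t))-F_*(t-x+\theta(t-x))\}\dif x=O(\delta).
\]
Between the two arguments, $F_*'\asymp F(t)$. By the mean value theorem,
\[
\theta(t)=\int p_t(x)\theta(t-x)\dif x+O(n^{1/4}\delta)
\]
for probability densities $p_t\asymp\bar\lambda$. Consider the Markov chain that moves from $t$ to $t-x$ with density $p_t(x)$.

Started in $[t,t+j_0+2]$, the chain enters $[t-1,t]$ after a bounded expected number of steps, since $p_t\le C$. So the values of $\theta$ there lie within $Cn^{1/4}\delta$ of the convex hull of its values on $[t-1,t]$. Started from any two points of $[t+j_0,t+j_0+1]$, its $j_0$-step distributions lie in $[t,t+j_0+1]$ and have common mass at least $c$, by \eqref{eq:minor}. Hence
\[
o(t+j_0+1)\le(1-c)\,o(t)+Cn^{1/4}\delta .
\]
Iterating this order $d$ times shows that $\theta$ oscillates by at most $Cn^{-c}$ on $[\sigma-1,\sigma+2]$. Since $F(\sigma)=\eta+O(1/n)$, we get $F(\sigma+t)=F_*(t_0+t)+O(n^{-c})$ for $-1\le t\le2$.

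By \eqref{G1}, the same approximation holds for $n^{-1}\int_0^{\sigma+t}\rho$. Integration by parts against $\bar\lambda$ gives $(\bar\lambda*\rho)(\sigma+t)/n=(\bar\lambda*F_*')(t_0+t)+O(n^{-c})$ for $0\le t\le2$. Now use \eqref{G2} and $F_*'=(1-F_*)(\bar\lambda*F_*')$.
\end{proof}

For $f$ of bounded variation on $[0,A]$, substitute $a=A(1+\cos u)/2$ and convolve in $u$ with the Jackson kernel. This kernel is an even nonnegative trigonometric polynomial of degree at most $q$, with integral one and first absolute moment at most $C/q$ (DeVore and Lorentz, 1993). The result is the \emph{Jackson polynomial} $p$ for $f$, which has degree at most $q$ and satisfies
\begin{equation}\label{eq:jackson}
\TV(p)\le C\,\TV(f),\qquad\|f-p\|_1\le C\,\TV(f)/q .
\end{equation}

\begin{proposition}\label{prop:stab}
There are a closed disc $\Omega\subset\mathbb C$ and constants $c_0,\kappa_1>0$ with the following property. Let $h=\lambda-\mu$, where $\mu\in\cL$ may depend on the data, and let $B\in[K^{-1/2},1]$ be nonrandom. Suppose that $\|H\|_\infty=O_P(B)$ and $\|\Delta_h\|_\infty=O_P(n^{-1/6}B)$. Then
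\begin{equation}\label{eq:low}
\sup_{f\text{ entire}}\frac{|\int_0^AfhG|}{\max_\Omega|f|}=O_P(n^{-c_0}B),\qquad
\sup_{\deg p\le\lceil\kappa_1d\rceil}\frac{|\int_0^AphG|}{\max_{[0,A]}|p|}=O_P(n^{-c_0/2}B).
\end{equation}
Moreover, $\|H\|_\infty=O_P(d^{-\beta-1})$ and $\|h\|_\infty=O_P(d^{-\beta})$.
\end{proposition}

\begin{proof}
The disc will contain a neighborhood of $[0,A]$. For bounded $n$, the first bound then follows by integration by parts, so we may assume \eqref{eq:many}.

\emph{Reduction to the curve.} Substitute $X_h=\bar h*\rho+\xi_h$ in $\Delta_h$. The sum of $(Kn)^{-1}\int_{\sigma+1}^{\sigma+t}\xi_h$ over all groups with $\sigma<\infty$ equals $\int h(a)W(t,a)\dif a$, where
\[
W(t,a)=\frac1{Kn}\sum M\big(\one_{\sigma+1<u+\varepsilon+a\le\sigma+t}\,\one_{a\le\iota}\big).
\]
The integrand vanishes unless $u>\sigma$, so it is predictable, and $\E W(t,a)^2\le C/(Kn)$. This term is therefore $O_P(n^{-1/2}B)$ in $L^1[1,2]$.

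In any group, the integrals of $X_h/n$ and $\bar h*\rho/n$ over any interval are at most $C\|H\|_\infty$ in absolute value. Since $s$ is monotone, groups that are not good contribute a further $O_P(n^{-3}B)$. In a good group with $\sigma<\infty$, we have $s\ge1/2$ up to time $\sigma+2$, and Lemma~\ref{lem:curve} gives
\begin{align*}
\frac1n\int_{\sigma+1}^{\sigma+t}\bar h*\rho&=\int_0^t\{\bar H(t-x)-\bar H(1-x)\}\frac{\rho(\sigma+x)}n\dif x\\
&=\Psi(e^{\alpha(t_0+t)})-\Psi(e^{\alpha(t_0+1)})+O(n^{-c}\|H\|_\infty),
\end{align*}
where
\[
\Psi(x)=-\sum_{j\ge1}a_j(-x)^j\int e^{-j\alpha u}\bar h(u)\dif u .
\]
Each integral in this series is at most $\|H\|_\infty$ in absolute value, so $|\Psi|\le\|H\|_\infty$ on $|x|\le2x_*$.

By \eqref{eq:many} and the hypothesis on $\Delta_h$, the difference $\Psi(e^{\alpha(t_0+t)})-\Psi(e^{\alpha(t_0+1)})$ is $O_P(n^{-c}B)$ in $L^1[1,2]$. Its derivative in $t$ is $O_P(B)$, so the bound holds uniformly in $t$ with a smaller $c$.

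\emph{Analytic continuation.} We have shown that $\Psi$ is within $O_P(n^{-c}B)$ of a constant on a subinterval of $[0,x_*]$ of length at least $c$. By the two-constants theorem (Ransford, 1995), a holomorphic function bounded by $1$ on $|x|<2x_*$ and by $\vartheta<1$ on such an interval is bounded by $\vartheta^c$ on $|x|\le x_*$. Apply this and Cauchy's estimates, and use $a_j\ge c^j$ and $\E_0e^{-j\alpha\varepsilon}\ge e^{-j\alpha}$. This gives
\[
\Big|\int e^{-j\alpha a}hG\dif a\Big|\le C^j\,O_P(n^{-c}B)\qquad\text{simultaneously for all }j\ge1 .
\]
Let $m_j=\int e^{-\alpha a}(1-e^{-\alpha a})^jhG\dif a$ for $j\ge0$, and let $\varrho=1-e^{-L}$. Binomial expansion gives $|m_j|\le C^jO_P(n^{-c}B)$, and integration by parts gives $|m_j|\le\varrho^jO_P(B)$. A weighted geometric mean of these bounds yields $|m_j|\le\varrho^{j/2}O_P(n^{-c_0}B)$.

For entire $f$, let $f_j$ be the Taylor coefficients at zero of $(1-x)^{-1}f(-\alpha^{-1}\ln(1-x))$. Cauchy's estimates on $|x|=\varrho^{1/4}$ give $|f_j|\le C\varrho^{-j/4}\max_\Omega|f|$ for a fixed disc $\Omega$. Since $\int fhG=\sum f_jm_j$, the first bound in \eqref{eq:low} follows. Polynomials of degree $q$ satisfy Bernstein's growth inequality $\max_\Omega|p|\le C^q\max_{[0,A]}|p|$. This gives the second bound if $\kappa_1$ is small.

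\emph{Rates.} Apply \eqref{eq:jackson} to $f=\one_{[0,\tau]}/G$ for every $\tau$, with $q=\lceil\kappa_1d\rceil$. We get $\|H\|_\infty\le C\|h\|_\infty/d+O_P(n^{-c_0/2})$. Since $\|H\|_{C^{\beta+1}}\le C$, the interpolation inequality for H\"older norms gives
\begin{equation}\label{eq:interp}
\|h\|_\infty\le C\|H\|_\infty^{\beta/(\beta+1)} .
\end{equation}
Together these imply the last two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mna}]
The claim is trivial for bounded $n$, so we assume \eqref{eq:many}. Sums in this proof are over groups. For $\mu\in\cL$, let $w_\mu=X_\mu/X_\lambda\in[l/L,L/l]$, with $w_\mu=1$ when $I=0$. Then
\begin{equation}\label{eq:basic}
\ell(\mu)-\ell(\lambda)=\sum\int\ln w_\mu\,(\mathrm dN-\rho\dif t)-\sum\int(w_\mu-1-\ln w_\mu)\rho\dif t .
\end{equation}
The class $\cL$ has a uniform net of radius $(Kn)^{-1/3}$ with at most $\exp\{C(Kn)^{1/3}\}$ elements. Moving $\mu$ to the nearest element changes the first term by at most $C(Kn)^{2/3}$. On the net, that term is a martingale with bounded jumps and predictable variation at most $CKn$. By Bernstein's inequality it is $O_P((Kn)^{2/3})$, uniformly in $\mu$.

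Take $\mu=\lambda^{(k)}$ or $\hat\lambda$, and put $h=\lambda-\mu$. By Theorem~\ref{thm:EM}, the left side of \eqref{eq:basic} is at least $-CKn^{2/3}$. Thus $\sum\int(w_\mu-1)^2\rho=O_P(Kn^{2/3})$, and the Cauchy--Schwarz inequality gives
\[
\sum\int|\rho_h|=O_P(Kn^{5/6}).
\]
Hence $\|\Delta_h\|_\infty=O_P(n^{-1/6})$. Proposition~\ref{prop:stab} with $B=1$ gives $\|H\|_\infty=O_P(d^{-\beta-1})$.

It remains to compare $\widetilde\Lambda(\tau|\mu)$ with $\int_0^\tau\mu$. For fixed $\mu$, we have $\widetilde N(\tau|\mu)=\sum\int(X_{\mu\one_{[0,\tau]}}/X_\mu)\dif N$. Its compensator differs from $\int_0^\tau\mu Y$ by at most $\sum\int|\rho_{\lambda-\mu}|$. The martingale part is $O_P((Kn)^{2/3})$ uniformly in $\mu$ and $\tau$. This follows from the same net and a grid of mesh $(Kn)^{-1/3}$ in $\tau$, because $\widetilde N$ is monotone and its compensator is $CKn$-Lipschitz in $\tau$. For our estimate $\mu$, therefore,
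\[
\sup_\tau\Big|\widetilde N(\tau|\mu)-\int_0^\tau\mu Y\Big|=O_P(Kn^{5/6}).
\]
Integrating by parts against the monotone function $1/Y$ and using \eqref{eq:many} gives $\sup_\tau|\widetilde\Lambda(\tau|\mu)-\int_0^\tau\mu|=O_P(n^{-1/6})$.
\end{proof}

\section{Information in the early fluctuations}\label{app:fluct}

We first analyze one group in the second half of the data, with the pilot held fixed and the latent period distribution known.

\begin{lemma}\label{lem:U}
Let $0<B\le1$ and $b=\min(1/d,B^{1/2})$. Let $h=\lambda-\check\lambda$ and $g$ be nonrandom, with
\[
\|H\|_\infty\le C_0B,\qquad\|h\|_\infty\le C_0b,\qquad\TV(g)+d\|g\|_1\le C_0,
\]
and $|\int fhG|\le C_0n^{-c_0}B\max_\Omega|f|$ for all entire $f$. Define $U$ and $V$ as in Section~\ref{sec:onestep}, but with $g^\circ(x)=\E_0g(x-\varepsilon)$, and put $\pi=\E V$. If $\kappa_2$ is small enough, independently of $C_0$, then
\[
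\pi\asymp d,\qquad V\le Cd,\qquad\E U^2\le C,\qquad\Big|\E U-\pi\int ghG\Big|\le CB,
\]
where $C$ may depend on $C_0$.
\end{lemma}

\begin{proof}
We have $\ln N(T)\le V\le1+d$, so Lemma~\ref{lem:growth} gives $\pi\asymp d$ for large $n$. For bounded $n$, assumption (i) gives $\Pr\{N(T)\ge2\}\ge c$. Note also that $\pi=\E\int_0^T\rho/N$.

Only times $t\le T+1$ matter. Put $N_*=N(T+1)$, so that $\E N_*^p\le C_pn^{pL\kappa_2}$ by \eqref{eq:yule}. We write $\|\cdot\|_{(p)}$ for the $L^p$ norm of a random variable.

\emph{Step 1: the pilot error is not amplified.} Let $e=\xi_\lambda-(1-s)X_\lambda$. Then $\rho=\bar\lambda*\rho+e$, so
\begin{equation}\label{eq:Xh}
X_h=\xi_h+\phi*e,\qquad\phi=\sum_{j\ge0}\bar h*\bar\lambda^{*j}.
\end{equation}
Since $\int_0^x\bar\lambda^{*j}\le(Lx)^j/j!$, the primitive of $\phi$ satisfies
\begin{equation}\label{eq:prim}
\Big|\int_0^x\phi\Big|\le\|H\|_\infty e^{Lx}.
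\end{equation}
Use \eqref{eq:split} with $\|\bar\lambda_2\|_1\le1/2$. Applying the hypothesis on $h$ to $f(a)=\varphi(x-a)$ and integrating over $x$ gives $\|\bar h*\bar\lambda_1\|_1\le Cn^{-c_0}B$. Telescoping $\bar\lambda^{*j}-\bar\lambda_2^{*j}$ then gives
\[
\|\bar h*\bar\lambda^{*j}\|_1\le C2^{-j}b+Cj(L+1)^jn^{-c_0}B .
\]
Use this for $j\le6L(T+1)$. For larger $j$, use $\int_0^{T+1}\bar\lambda^{*j}\le2^{-j}$. If $\kappa_2$ is small, we obtain
\[
\int_0^{T+1}|\phi|\le Cb+Cn^{-c_0/2}B\le Cb .
\]

The quadratic variation of the compensated sum in $\xi_h(t)$ is at most $\|h\|_\infty^2N(t)$. The Burkholder--Davis--Gundy inequality, conditional on $\cF_{(t-1)^+}$, and \eqref{eq:yule} give $\|\xi_h(t)/\sqrt{N(t)}\|_{(8)}\le C\|h\|_\infty$. The same holds with $\lambda$ in place of $h$. Also $(1-s)X_\lambda\le CN_*^2/n$, so $\|e(t)/\sqrt{N(t)}\|_{(8)}\le C$. By \eqref{eq:Xh}, Minkowski's inequality and the monotonicity of $N$,
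\begin{equation}\label{eq:Xbound}
\|X_h(t)/\sqrt{N(t)}\|_{(8)}\le Cb,\qquad0\le t\le T+1 .
\end{equation}

\emph{Step 2: the second moment.} Write $\check Z=Z+Z'$, where
\[
Z(t)=M\Big(\one_{u\le T}\frac{g(t-u-\varepsilon)}{N(u-)}\Big),\qquad Z'(t)=\int_0^Tg^\circ(t-u)\frac{\rho_h(u)}{N(u)}\dif u .
\]
Both processes are predictable. The quadratic variation of the martingale with terminal value $Z(t)$ is at most $C\sum_{i>N((t-1)^+)}(i-1)^{-2}\le C/N((t-1)^+)$. Arguing as above, and using \eqref{eq:Xbound} and H\"older's inequality for $Z'$,
\begin{equation}\label{eq:Zbound}
\|Z(t)\sqrt{N(t)}\|_{(4)}\le C,\qquad\|Z'(t)\sqrt{N(t)}\|_{(4)}\le Cb\|g\|_1\le Cb/d .
\end{equation}
We need a sharper second moment for $Z$. Fix $t$, and let $Z_u$ be that martingale for $u\in[(t-1)^+,t]$. It starts at zero and has jumps $\chi=\one_{u\le T}\,g(t-u-\varepsilon)/N(u-)$. The drift of $Z_u^2N(u)$ is
\[
\rho\,\E_0\{(Z_u+\chi)^2+\chi^2N\}\le2LZ_u^2N+3L\,\E_0g(t-u-\varepsilon)^2 .
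\]
Gr\"onwall's inequality gives $\E[Z(t)^2N(t)]\le C\|g\|_2^2\le C/d$.

Now decompose
\[
U=\int\check Z\,(\mathrm dN-\rho\dif t)+\int Z\rho_h\dif t+\int Z'\rho_h\dif t .
\]
The first term has mean zero and variance at most $C(T+1)/d\le C$. By \eqref{eq:Xbound} and \eqref{eq:Zbound}, the second has $L^2$ norm at most $C(T+1)b\le C$. The third has $L^2$ norm at most $C(T+1)b^2/d\le CB$. This bounds $\E U^2$, and it leaves only the mean of the second term to be found.

\emph{Step 3: the mean.} By \eqref{eq:Xh},
\[
\rho_h=\xi_h+\phi*\xi_\lambda-\phi*\{(1-s)X_\lambda\}-(1-s)X_h .
\]
The terms of $\xi_h$ and $\xi_\lambda$ due to the imported case are $\cF_0$-measurable, so they are uncorrelated with $Z$. The covariance formula for compensated sums and Fubini's theorem give
\[
\E\int Z\xi_h\dif t=\pi\int ghG,\qquad\E\int Z\,(\phi*\xi_\lambda)\dif t=\pi\int_0^Ag\,\{\phi*(\lambda G)\} .
\]
By \eqref{eq:prim} and $\TV(\lambda G)\le C$, the second expression is at most $C\pi\|g\|_1B\le CB$ in absolute value.

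The other two terms are bounded pathwise. The process $Z$ vanishes outside $[0,T+1]$, and $\TV(Z)\le C(N_*+T)$. Integration by parts and \eqref{eq:prim} give
\[
\Big|\int Z\,[\phi*\{(1-s)X_\lambda\}]\dif t\Big|\le C(N_*+T)\,Be^{LT}\,(T+1)N_*^2/n .
\]
Integrating by parts separately for each case,
\[
\Big|\int Z(1-s)X_h\dif t\Big|\le CN_*B\,(N_*+T)N_*/n .
\]
Both bounds have expectation at most $CB$ if $\kappa_2\le1/(8L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onestep}]
If $K$ is bounded, then so is $n$, and the claim is trivial. For large $K$, the first half contains a major outbreak with probability at least $1-e^{-cK}$, so we may apply Proposition~\ref{prop:stab} to it. Put $B=K^{-1/2}$ and $h=\lambda-\check\lambda$.

The data for $\widehat\Lambda_1$ are an independent right-censored sample, with probability at least $G(A)e^{-L}$ of being at risk at age $A$. The usual martingale bound gives $\|\widehat\Lambda_1-\Lambda\|_\infty=O_P(B)$. The process $\widehat\Delta-\Delta_\lambda$ is a martingale in $t$ with variance at most $C/(Kn)$. By Doob's inequality, the pilot criterion is $O_P(B)$ at $\lambda$, and hence also at $\check\lambda$. Therefore
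\[
\|H\|_\infty+\sqrt n\,\|\Delta_h\|_\infty=O_P(B).
\]
Proposition~\ref{prop:stab} now gives \eqref{eq:low}. Together with \eqref{eq:interp} and $\beta\ge1$, it also gives $\|h\|_\infty=O_P(\min\{1/d,B^{1/2}\})$.

List the cases in the first half group by group, in order of infection. Their periods form an initial segment of an independent and identically distributed sequence of length $Kn$. With probability at least $1-\gamma$, the segment has length at least $c_\gamma Kn$; this follows from \eqref{eq:many} for large $n$ and is immediate for bounded $n$. The Dvoretzky--Kiefer--Wolfowitz inequality and Doob's maximal inequality show that both empirical distribution functions have uniform error $O_P((Kn)^{-1/2})$. By \eqref{eq:jackson}, the hypotheses of Lemma~\ref{lem:U} thus hold with probability at least $1-\gamma$, for some $C_0$ depending on $\gamma$.

Condition on the first half. Replacing $g^\circ$ by $\E_0g(\cdot-\varepsilon)$ changes $\check Z$ by $O_P((Kn)^{-1/2})$ uniformly on $[0,T+1]$. It changes $U$ by at most $C(T+1)N_*$ times this amount, and so it changes the average of $U$ by $O_P(B)$. By Lemma~\ref{lem:U} and Chebyshev's inequality, the averages over the second half satisfy
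\[
\bar U=\pi\int ghG+O_P(B),\qquad\bar V=\pi\{1+O_P(B)\}.
\]
Since $\pi\asymp d$ and $|\int ghG|\le C\|g\|_1=O_P(1/d)$, we get $\bar U/\bar V=\int ghG+O_P(B/d)$. Finally, by \eqref{eq:low},
\[
\Lambda(\tau)-\int_0^\tau\check\lambda=\int(g+p)h\widehat G=\int ghG+O_P(n^{-c}B).\qedhere
\]
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

The main step shows that a perturbation with order $\ln n$ vanishing moments carries only order $\ln n$ information per outbreak. The use of a splitting such as \eqref{eq:split} to continue a solution into a strip is in the spirit of Nussbaum (1973).

\begin{lemma}\label{lem:KL}
There is a $C_1$ with the following property. Suppose that $\lambda,\lambda+h\in\cL$ and that $\int phG=0$ for all polynomials $p$ of degree at most $q=\lceil C_1d\rceil$. Then the Kullback--Leibler divergence of one outbreak under $\lambda$ from one under $\lambda+h$ is at most $Cd\|h\|_2^2$.
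\end{lemma}

\begin{proof}
Using $\ln x\le x-1$, the divergence is
\[
\E\int\Big(\rho\ln\frac{\rho}{\rho_{\lambda+h}}+\rho_h\Big)\dif t\le\E\int\frac{\rho_h^2}{\rho_{\lambda+h}}\dif t\le\frac1l\,\E\int\frac{X_h^2}{I}\dif t,
\]
where $0/0=0$. By the Cauchy--Schwarz inequality, $X_h^2/I\le X_{h^2}$, and each case contributes at most $\|h\|_2^2$ to $\int X_{h^2}$. This settles bounded $n$ and the complement of $\cG$.

On $\cG$, Lemma~\ref{lem:shape} shows that anyone who is infectious at a time with $I\le d$ is among the first $Cd$ or the last $Cd$ cases. Such times contribute at most $Cd\|h\|_2^2$. At all other times $I\ge cy$. With $\|f\|_y^2=\int_{\mathbb R}|f|^2/y$, it therefore suffices to show that
\begin{equation}\label{eq:goal}
\E\,\one_\cG\|\xi_h\|_y^2\le Cd\|h\|_2^2,\qquad\E\,\one_\cG\|\bar h*\rho\|_y^2\le Cd\|h\|_2^2 .
\end{equation}

On $\cG$, both functions vanish outside $[0,Cd]$, and $y(t)\ge cJ((t-1)^+)+c$ for $t\ge0$. By \eqref{eq:yule}, the compensated sum in $\xi_h(t)$ has variance at most $C\|h\|_2^2J((t-1)^+)$ given $\cF_{(t-1)^+}$. The imported case contributes at most $\|h\|_2^2$. This proves the first bound in \eqref{eq:goal}. The argument holds for every bounded $h$, including $\lambda$.

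For the second bound, we work pathwise on $\cG$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $|\mathrm{Im}\,t|<\omega$, with $\omega$ as in \eqref{eq:split}. We first approximate $s$ by an element of $\mathcal H$. By \eqref{G3}, the function $u=\bar\lambda*F\in[0,L]$ satisfies
\[
u=\bar\lambda_1*F+\bar\lambda_2*(1-e^{-u})+O(\delta).
\]
Choose $\omega$ so that $(1+e^{2L+1})\|\bar\lambda_2\|_1\le1/2$. Then $v\mapsto\bar\lambda_1*F+\bar\lambda_2*(1-e^{-v})$ maps the ball of radius $2L+1$ in $\mathcal H$ into itself and contracts it by the factor $1/2$. Let $v$ be its fixed point. The same Lipschitz bound on the real line gives $|u-v|\le C\delta$. Hence $s_0=e^{-v}\in\mathcal H$ satisfies $|s_0|\le e^{2L+1}$, and $|s-s_0|\le C\delta$ on $\mathbb R$.

We next approximate $\rho$. Write
\[
\rho=s_0(\bar\lambda*\rho)+e,\qquad e=s\xi_\lambda+(s-s_0)(\bar\lambda*\rho).
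\]
Since $\bar\lambda*\rho\le Cy$ and $\int\rho\le Ln$, we have $\|e\|_y^2\le2\|\xi_\lambda\|_y^2+C\delta^2n$. Thus $\E\,\one_\cG\|e\|_y^2\le Cd$. By contraction, the equation $\rho_0=s_0(\bar\lambda_1*\rho+\bar\lambda_2*\rho_0)$ has a solution in $\mathcal H$ with $|\rho_0|\le Cn$. On the real line,
\[
\rho-\rho_0=e+s_0\{\bar\lambda_2*(\rho-\rho_0)\}.
\]
By Lemma~\ref{lem:shape}(a), convolution with any kernel $f$ has norm at most $C\int|f(x)|e^{C|x|}\dif x$ for $\|\cdot\|_y$, and these constants do not depend on $\omega$. If $\omega$ is small enough, the Neumann series for the bounded function $\rho-\rho_0$ converges both uniformly and in $\|\cdot\|_y$. It gives $\|\rho-\rho_0\|_y\le2\|e\|_y$, so
\[
\E\,\one_\cG\|\bar h*(\rho-\rho_0)\|_y^2\le Cd\|h\|_1^2 .
\]
Finally, $\bar h$ is orthogonal to all polynomials of degree at most $q$. By Bernstein's theorem on analytic functions (DeVore and Lorentz, 1993), on each unit interval $\rho_0$ is within $Cne^{-cq}$ of such a polynomial. Thus $|\bar h*\rho_0|\le Cne^{-cq}\|h\|_1\le C\|h\|_1$ if $C_1$ is large. Integrating over $[0,Cd]$ completes the proof of \eqref{eq:goal}.
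\end{proof}

In the rest of this appendix, constants may depend on $\tau$ and $\lambda_0$.

\begin{lemma}\label{lem:bump}
For each $\tau\in(0,A)$ and $q\ge1$, there is a function $h_q$ with $\int ph_qG=0$ for all polynomials $p$ of degree at most $q$, and
\[
\|h_q\|_{C^\beta}\le Cq^\beta,\qquad\|h_q\|_2^2\le C/q,\qquad\int_0^\tau h_q\ge c/q .
\]
\end{lemma}

\begin{proof}
Divide the largest subinterval of $[0,A]$ centered at $\tau$ into $2Qq$ cells of equal width $w$, where $Q$ is a large fixed integer. Let $\psi_j$ be translates of one rescaled smooth nonnegative bump, supported inside cell $j$, with $\int\psi_j=w$. Let $\mathcal P\subset\mathbb R^{2Qq}$ be the space of vectors $(w^{-1}\int pG\psi_j)_j$ with $\deg p\le q$. Let $\chi_j=1$ for cells to the left of $\tau$ and $\chi_j=0$ for the others.

We claim that the Euclidean distance from $\chi$ to $\mathcal P$ is at least $G(A)/4$. Given this, there is a unit vector $v\perp\mathcal P$ with $\sum v_j\chi_j\ge G(A)/4$, and $h_q=\sum v_j\psi_j$ has all the stated properties.

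Suppose the claim fails for a polynomial $p$, and rescale the subinterval to $[-1,1]$. By the mean value theorem, each cell contains a point $x_j$ with $|p(x_j)|\le2/G(A)$, such that $p(x_j)\ge3/4$ to the left of zero and $|p(x_j)|\le1/4$ to the right. Let $P(x)=p(x)(1-x^2)^q$, and let $\|P\|$ be its maximum modulus on $[-1,1]$. Chebyshev's growth inequality gives
\[
\max_{[-1,1]}|p|\le4^q\max_{[-1/2,1/2]}|p|\le(16/3)^q\|P\|,
\]
so $|P|$ attains its maximum where $1-x^2\ge3/16$. Where $1-x^2\ge1/8$, Bernstein's inequality gives $|P'(x)|\le3q\|P\|/\sqrt{1-x^2}\le9q\|P\|$.

The cells have width $1/(Qq)$. For $Q\ge32$, it follows that $\|P\|\le2/G(A)+9\|P\|/Q$, so $\|P\|\le4/G(A)$. The values $P(x_j)$ in the two central cells then differ by at most $72/\{QG(A)\}$. But they differ by at least $1/2-Q^{-2}$, which is a contradiction for large $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
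Take $q=\lceil C_1d\rceil$ and $h=\theta\min(q^{-\beta},K^{-1/2})\,h_q$, where $\theta$ is a small constant. Fix an integer $j\ge2/\gamma$. If $\theta$ is small enough, the hazards $\lambda_i=\lambda_0+ih/j$ belong to $\cL$ for $0\le i\le j$. By Lemmas~\ref{lem:KL} and~\ref{lem:bump}, the divergence of the law of all $K$ outbreaks under $\lambda_0$ from that under $\lambda_i$ is at most $CKd\|h\|_2^2\le C\theta^2$. By Pinsker's inequality and $\Pr(\cA)\ge c$, the conditional laws given $\cA$ are within $C\theta$ in total variation. Choose $\theta$ so that $C\theta\le\gamma/2$.

The values $\Lambda_i(\tau)$ are at least $c\theta r_{n,K}/j$ apart. With $c_\gamma=c\theta/(3j)$, the events $\{|\Lambda^\dagger-\Lambda_i(\tau)|\le c_\gamma r_{n,K}\}$ are therefore disjoint. One of them has conditional probability at most $1/j$ under $\lambda_0$. Under its own $\lambda_i$, it has conditional probability at most $1/j+\gamma/2\le\gamma$.
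\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Bacry, E. and Muzy, J.-F. (2016). First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. \emph{IEEE Trans. Inform. Theory} 62, 2184--2202.
\item Barbour, A. D. and Reinert, G. (2013). Approximating the epidemic curve. \emph{Electron. J. Probab.} 18, no.~54.
\item Belomestny, D., Podolskij, M. and Zhou, S.-Y. (2024). On nonparametric estimation of the interaction function in particle system models. arXiv:2402.14419.
\item Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Suppl.~1, 205--237.
\item Demongeot, J., Griette, Q., Maday, Y. and Magal, P. (2023). A Kermack--McKendrick model with age of infection starting from a single or multiple cohorts of infected patients. \emph{Proc. R. Soc. A} 479, 20220381.
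\item DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\item Diekmann, O. (1977). Limiting behaviour in an epidemic model. \emph{Nonlinear Anal.} 1, 459--470.
\item Duverger, M. and Rousseau, J. (2026). The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Kenah, E. (2011a). Contact intervals, survival analysis of epidemic data, and estimation of $R_0$. \emph{Biostatistics} 12, 548--566.
\item Kenah, E. (2011b). Nonparametric survival analysis of epidemic data. arXiv:1104.4338 (the version discussed here). Published in \emph{J. R. Statist. Soc. B} 75 (2013), 277--303.
\item Kenah, E. (2015). Semiparametric relative-risk regression for infectious disease transmission data. \emph{J. Amer. Statist. Assoc.} 110, 313--325.
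\item Lee, J., Schnell, P. M., Rempala, G. A. and Kenah, E. (2026). Variable selection for infectious disease transmission via penalized pairwise accelerated failure time models. arXiv:2610.00176.
\item Nussbaum, R. D. (1973). Periodic solutions of analytic functional differential equations are analytic. \emph{Michigan Math. J.} 20, 249--255.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.
\item Wallinga, J. and Teunis, P. (2004). Different epidemic curves for severe acute respiratory syndrome reveal similar impacts of control measures. \emph{Amer. J. Epidemiol.} 160, 509--516.
\end{list}

\end{document}
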